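\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ol}{\overline}
\newcommand{\Res}{\textbf{Res}}
\newcommand{\ResS}{\textbf{ResS}}
\newcommand{\ResSV}{\textbf{ResSV}}
\newcommand{\Narrow}{\textsc{Narrow}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\opt}{\mathit{MaxSAT}}
\newcommand{\eps}{\varepsilon}

\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Bounded-Width MaxSAT Resolution\\ with Integer Weights Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In SAT, bounding the width of clauses makes resolution tractable: if a refutation of constant width exists, a short one can be found in polynomial time. We ask what the same bound does to the MaxSAT proof systems of Larrosa and Rollon, on formulas with finite integer weights. We show that the existence of a refutation of fixed width $w$ is PSPACE-complete for MaxSAT resolution when $w\geq 4$, and for MaxSAT resolution with split when $w\geq 3$. It is PSPACE-hard even to tell these widths from width $n^{1/2-\delta}$. We also give formulas that have refutations of constant width, although all their refutations in these two systems, of any width, are exponentially long. Adding the virtual rule makes the problem NP-complete for $w\geq 3$, and polynomial length then always suffices. Finally, deciding whether integer soft arc consistency operations can raise the lower bound of a ternary cost function network is PSPACE-complete.
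\end{abstract}

\section{Introduction}

The \textit{width} of a proof is the size of its largest clause. It is a central measure in the study of resolution \cite{BW01}, and one reason is algorithmic. There are only $O(n^w)$ clauses of width $w$ over $n$ variables, and none of them needs to be derived twice. For constant $w$, therefore, narrow refutations are short and easy to find.

MaxSAT inference is also kept narrow in practice. Branch-and-bound solvers apply special cases of MaxSAT resolution that involve small clauses \cite{LHG08,LMP07}, and weighted CSP solvers move costs inside small scopes \cite{CGSSZW10}. The counting argument does not apply to them, because a MaxSAT rule consumes its antecedents and a clause may have to be derived many times.

Larrosa and Rollon \cite{LR20} organize MaxSAT inference into three proof systems of increasing strength. \Res{} has MaxSAT resolution, \ResS{} adds the \textit{split} rule, and \ResSV{} further adds the \textit{virtual} rule, which lets weights be negative for a while. They point out that a larger choice of rules is an obstacle to automatization. In this paper we ask how hard automatization is in each of the three systems once the width is bounded. \textit{How hard is it to decide whether a narrow refutation exists, and how long may it have to be?}

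It turns out that the two weaker systems are the harder ones. We consider soft formulas, with integer weights as in \cite{LR20}, and prove the following.
\begin{enumerate}
\item The existence of a refutation of fixed width $w$ is PSPACE-complete for \ResS{} when $w\geq3$ and for \Res{} when $w\geq4$. For every $\delta>0$, hardness holds under the promise that the width is either that small or above $n^{1/2-\delta}$ (Theorem~\ref{th-pspace}).
\item There are formulas with \Res{} refutations of width $7$ whose \ResS{} refutations, of any width, have length $2^{n^{1/3-o(1)}}$ or more (Theorem~\ref{th-length}).
\item For \ResSV{} and fixed $w\geq 3$ the existence problem is NP-complete, and a narrow refutation can always be made short (Theorem~\ref{th-np}).
\item Deciding whether a sequence of integer soft arc consistency operations can raise the lower bound of a Boolean cost function network of arity three is PSPACE-complete (Corollary~\ref{cor-sac}). The hardness result that we know of for such operations is NP-hardness \cite{CS04}.
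\end{enumerate}
Table~\ref{tab} compares the systems. All the lower bounds come from one construction, which turns a puzzle into a MaxSAT formula. The formula has a narrow \ResSV{} refutation when the puzzle has a winning position. It has a narrow \ResS{} refutation when a winning position can be \textit{reached}. The main work is to prove the converses for proofs that are much wider than the formula.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
System & Existence of a refutation & Worst-case length\\
\hline
SAT resolution & polynomial time & $O(n^w)$\\
\Res{} ($w\geq4$) & PSPACE-complete & $2^{\Omega(n)}$\\
\ResS{} ($w\geq3$) & PSPACE-complete & $2^{\Omega(n)}$\\
\ResSV{} ($w\geq3$) & NP-complete & $O(n^w)$\\
\hline
\end{tabular}
\caption{Refutations of fixed width $w$ over $n$ variables. The last three rows refer to soft formulas with integer weights and no repeated clauses.}
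\label{tab}
\end{table}

Section~\ref{sec-back} fixes the notation, and Section~\ref{sec-graphs} defines the puzzles and their formulas. Section~\ref{sec-upper} builds narrow proofs from solutions of a puzzle, and Section~\ref{sec-lower} extracts solutions from narrow proofs. Section~\ref{sec-main} derives the main results. We discuss related work in Section~\ref{sec-related} and conclude in Section~\ref{sec-concl}.

\section{Background}\label{sec-back}

\subsection{MaxSAT Formulas}

We identify a truth assignment with the set $X$ of variables that it makes true. A \textit{soft formula} $\F$ is a multiset of pairs $(C,k)$, where $C$ is a clause and $k$ is a positive integer. Tautologies and clauses of weight zero are always dropped. The cost $\F(X)$ is the total weight of the clauses that $X$ falsifies, and $\opt(\F)=\min_X\F(X)$. We write $\F\equiv\G$ if the two formulas give every assignment the same cost. The empty clause is $\Box$.

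Let $g$ be a function from the assignments of a set $U$ of variables, its \textit{scope}, to the non-negative integers. The formula $[g]$ has, for each assignment $X$ of $U$, the clause over all of $U$ that $X$ falsifies, with weight $g(X)$. Its cost function is $g$. Note also that the cost function of $(\ol x,1)$ is $x$.

\subsection{MaxSAT Proof Systems}

We follow \cite{LR20}. A \textit{derivation} of length $T$ is a sequence of formulas $\F_0;\ldots;\F_T$ in which each step replaces the antecedents of a rule by its consequents. Equal clauses may always be merged, adding their weights, and unmerged. The other rules are
\[
\frac{(x\lor A,k)\qquad(\ol x\lor B,k)}{(A\lor B,k)\quad(x\lor A\lor\ol B,k)\quad(\ol x\lor B\lor\ol A,k)}\ \ \texttt{(resolution)}
\]
\[
\frac{(A,k)}{(A\lor x,k)\quad(A\lor\ol x,k)}\ \ \texttt{(split)}
\qquad\qquad
\frac{}{(A,k)\quad(A,-k)}\ \ \texttt{(virtual)}
\]
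where $k$ is a positive integer. If $l_1,\ldots,l_p$ are the literals of $B$, in any order, then $C\lor\ol B$ stands for the $p$ clauses $C\lor l_1\lor\dots\lor l_{i-1}\lor\ol{l_i}$. Resolution with $A=B$ is called \textit{symmetric}, and it undoes a split. All rules preserve the cost function. Derivations use only the variables of the input formula.

\Res{} has resolution \cite{LH05,BLM07}, \ResS{} has resolution and split, and \ResSV{} has all three rules. A \textit{$k$-refutation} of $\F$ is a derivation from $\F$ whose last formula contains $(\Box,k)$ and has no negative weights. It is a \textit{refutation} if $k=\opt(\F)$. The next property is the completeness argument of \cite{LR20}, applied to a small set of variables.

\begin{property}\label{prop-local}
Let $\F\equiv\G$ be soft formulas over a set $U$ of variables. Then $\F$ can be transformed into $\G$ by splits and symmetric resolutions over $U$. The length is bounded by a function of $|U|$, $|\F|$ and $|\G|$. If $\F$ does not contain $\Box$, then $\Box$ is never split.
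\end{property}
\begin{proof}
Let $g$ be the common cost function. Splits and merges turn each of the two formulas into $[g]$. Follow the first derivation and then the reverse of the second.
\end{proof}

\subsection{Width}

The \textit{width} of a formula or derivation is the largest number of literals in any of its clauses. For a proof system $\textbf{S}$ and a constant $w$, the problem $\Narrow(\textbf{S},w)$ asks, given a soft formula $\F$ and an integer $k$, whether $\F$ has a $k$-refutation in $\textbf{S}$ of width at most $w$. Weights are written in binary.

Our lower bounds use only the following features of a narrow derivation.

\begin{definition}
A \emph{$W$-sequence} of length $T$ is a sequence $\F_0,\ldots,\F_T$ of equivalent soft formulas of width at most $W$ such that, for every $j<T$, at most $W$ clauses occur in $\F_j$ and not in $\F_{j+1}$.
\end{definition}

For $W\geq2$, every \ResS{} derivation of width at most $W$ is a $W$-sequence. If we fix the values of some variables throughout a sequence, the formulas remain equivalent and the number of clauses that disappear in a step does not grow.

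\section{Constraint Graphs and Their Formulas}\label{sec-graphs}

\subsection{Constraint Graphs}

Our puzzles are a variant of the constraint logic of Hearn and Demaine \cite{HD05}.

\begin{definition}
A \emph{constraint graph} is a loopless graph $(V,E)$ of maximum degree three in which every vertex has a family of \emph{forbidden sets}. A forbidden set of $v$ consists of at least two edges incident to $v$, and every vertex of degree three has at least one forbidden set. There is a distinguished vertex $v_0$ of degree one, whose edge is called $e_1$.
\end{definition}

An orientation of $E$ is \textit{legal} if, for every $v$, the set $\Out(v)$ of edges that leave $v$ contains no forbidden set of $v$. It is \textit{winning} if it is legal and $e_1$ enters $v_0$. A \textit{move} goes from a legal orientation to another by reversing one edge.

Similarly, a \textit{flip} goes from a model of a CNF formula to another model by changing one variable. Gopalan, Kolaitis, Maneva and Papadimitriou \cite{GKMP09} proved that it is PSPACE-complete to decide, given a 3-CNF formula and two of its models, whether one can be reached from the other by flips. The following translation is standard in constraint logic. We include it because we need its two parts together.

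\begin{lemma}\label{lem-graph}
Given a 3-CNF formula $\psi$, a model $\sigma$ and a non-empty set $\Lambda$ of literals, one can build in polynomial time a constraint graph of linear size and a legal orientation $O$ such that:
\begin{enumerate}
\item a winning orientation exists iff some model of $\psi$ satisfies all of $\Lambda$;
\item a winning orientation is reachable from $O$ iff such a model is reachable from $\sigma$, and the number of moves needed is at least the number of flips needed.
\end{enumerate}
\end{lemma}
\begin{proof}
Remove tautologies from $\psi$, and write the literal of each unit clause twice. For each literal, create a path that consists of a \textit{root} followed by one vertex for each occurrence of the literal in $\psi$ or $\Lambda$. Join the roots of $x$ and $\ol x$ by a \textit{variable edge}. A literal is regarded as true when this edge enters its root. For each clause, create a vertex adjacent to its occurrence vertices. Finally, create a path $g_1,\ldots,g_{|\Lambda|},v_0$, and join $g_i$ to the vertex of the $i$-th occurrence in $\Lambda$.

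Every edge other than a variable edge has a forward direction, away from the roots and towards the clause vertices or $v_0$. Call the edge \textit{on} if it is oriented that way. The forward direction divides the edges at a vertex into inputs and outputs, where a variable edge is an input of both its ends. At a clause vertex, forbid the set of all its edges. At every other vertex, forbid each pair formed by an input and an output.

In a legal orientation an output is on only if all the inputs enter the vertex, and each clause vertex has an edge that is on. So the orientation encodes a model of $\psi$, and this model satisfies $\Lambda$ if $e_1$ is on. A move changes at most one variable.

Conversely, for a model $\tau$, orient the variable edges according to $\tau$. Switch on exactly the paths of the true literals and their edges to clause vertices. This orientation $O_\tau$ is legal, and we let $O=O_\sigma$. Suppose that two models $\tau,\tau'$ differ only in $x$. Then every clause has a true literal on some other variable. We can therefore switch off the edges of the true literal of $x$ in backward order, reverse the variable edge, and switch on the edges of the opposite literal in forward order. This leads from $O_\tau$ to $O_{\tau'}$. If $\tau$ satisfies $\Lambda$, we can go on to switch on the edges into $g_1,\ldots,g_{|\Lambda|},v_0$, in that order.
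\end{proof}

\begin{lemma}\label{lem-puzzles}
The following holds for constraint graphs given with a legal orientation $O$.
\begin{enumerate}
\item It is NP-hard to decide whether a winning orientation exists.
\item It is PSPACE-hard to decide whether one is reachable from $O$, even if one is known to exist.
\item For every $r$ there is an instance with $O(r)$ edges in which a winning orientation is reachable, but not in fewer than $2^{r-1}$ moves.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem-graph} three times. For (1), take a 3-CNF formula and a new variable $g$. Replace each clause $l_1\lor l_2\lor l_3$ by $\ol g\lor l_1\lor h$ and $\ol h\lor l_2\lor l_3$, with a new $h$ for each clause. Any assignment that makes the new variables false is a model. There is a model satisfying $\Lambda=\{g\}$ iff the original formula is satisfiable. For (2), use the theorem of \cite{GKMP09} and let $\Lambda$ describe the second model.

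For (3) we encode the Chinese rings puzzle. It has $r$ bits, initially zero. Bit $1$ can always be toggled, and bit $i>1$ can be toggled when bit $i-1$ is one and all earlier bits are zero. Its states form a path in the order of the reflected Gray code, so bit $r$ first becomes one after $2^{r-1}$ toggles. For $1\leq i\leq r$ take the clauses
\[
\ol{q_i}\lor p_i,\qquad \ol{p_i}\lor q_i\lor q_{i-1},\qquad \ol{p_i}\lor q_i\lor a_{i-2},\qquad \ol{a_i}\lor\ol{p_i},\qquad \ol{a_i}\lor a_{i-1},
\]
omitting those that mention an index below $1$. Start from the all-false model and let $\Lambda=\{q_r\}$. Read $p_iq_i=00,10,11$ as bit $i$ being zero, in transit, and one. Bit $i$ can be in transit only when the earlier bits are at rest and allow it to be toggled. So at most one bit is in transit at a time, and a sequence of flips yields a play of the puzzle with no more toggles than flips. Conversely, to toggle bit $i$ we make $a_1,\ldots,a_{i-2}$ true, change the bit, and reset them in reverse order.
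\end{proof}

\subsection{Wires}

Fix a constraint graph and an integer $W\geq3$. Let $\eps=1/1000$ and $K=1000W$. Let $d$ be the least positive integer with $2^d\geq1000(K+1)d$, and put $N=2^d$ and $L=(K+1)d$. Then
\begin{equation}\label{eq-par}
W/K\leq\eps\qquad\text{and}\qquad 3/N\leq W/N\leq L/N\leq\eps .
\end{equation}
A \textit{string} is an element of $\{0,1\}^L$, seen as $K+1$ blocks of $d$ bits.

We replace every edge $e$ by a \textit{wire}, which is a layered de Bruijn graph. Call one end of $e$ left and the other right. The \textit{windows} of the wire are the intervals of positions
\[
[1,d],\ [1,d+1],\ [2,d+1],\ [2,d+2],\ \ldots,\ [L-d,L],\ [L-d+1,L],
\]
listed from left to right. Each window $I$ has a \textit{layer} of variables $x^e_{I,\alpha}$, one for each $\alpha\in\{0,1\}^I$. Of two consecutive windows, one is obtained from the other by adding a position. Let $I\subset I'$ be such a pair. A \textit{junction} consists of a variable $x^e_{I,\alpha}$ and the two variables $x^e_{I',\alpha'}$ in which $\alpha'$ extends $\alpha$. The junctions between two consecutive layers partition the variables of those layers.

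We also attach to $v_0$ an \textit{exit edge} $e_0\notin E$, and we make $\{e_0,e_1\}$ a forbidden set of $v_0$. The right end of $e_0$ is $v_0$, and it has no vertex at its left end. In every orientation $e_0$ is taken to enter $v_0$, so legality is unchanged. Its wire begins with the additional windows $\emptyset,[1,1],\ldots,[1,d-1]$. The only variable of the window $\emptyset$ is replaced by the constant $1$.

The layer at the left or right end of a wire is indexed by the values of the first or last block. For a vertex $v$ and $a\in\{0,1\}^d$, the \textit{port} $(v,a)$ contains, for each edge incident to $v$, the variable with index $a$ in the layer next to $v$. We identify an assignment of the port with the set $Y$ of edges whose variable is true.

\subsection{The Formula}

For a set $Y$ of edges incident to $v$, let $\rho_v(Y)$ be the largest size of a subset of $Y$ that contains no forbidden set of $v$. Let $O$ be a legal orientation. For a junction $J$, let $\mathit{in}_J$ be the sum of its variables in the layer that comes first in the direction of the edge, and let $\mathit{out}_J$ be the sum of its other variables. The formula $\F_O$ is the union of
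\begin{align*}
&[\max(\mathit{in}_J-\mathit{out}_J,0)] &&\text{for every junction $J$, and}\\
&[\rho_v(Y)-|Y\cap\Out(v)|] &&\text{for every port $(v,a)$.}
\end{align*}
The port functions are non-negative because $O$ is legal. The formula has width $3$ and weights in $\{1,2\}$. It has $n=O(|E|\,W^2\log^2W)$ variables and $O(n)$ clauses.

\begin{example}
Suppose that $v$ has edges $e,f,g$ and that its only forbidden set is $\{e,f,g\}$, so $\rho_v(Y)=\min(|Y|,2)$. If $\Out(v)=\{e\}$, the port function is at least $1$ whenever $g\in Y$. A unit clause for the variable of $g$ can then be extracted from the port. If $\Out(v)=\{e,f\}$ this is impossible, because the function is $0$ at $Y=\{e,f,g\}$.
\end{example}

A string $s$ determines a \textit{path} $P_e(s)$ in the wire of $e$, which consists of the variables $x^e_{I,s|_I}$ for all windows $I$. We write $P_0$ and $P_1$ for $P_{e_0}$ and $P_{e_1}$. A \textit{final segment} is the part of a path $P_0(s)$ from some layer to the right end.

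\begin{property}\label{prop-cost}
Let $X$ be the union of $p$ pairwise disjoint sets. Suppose that one of them is a path of the exit wire, and each of the others is a final segment or a path of another wire. Then $\F_O(X)\leq p$. Equality holds if no two of the sets meet the same port. The inequality is strict if the true variables of some port $(v,a)$ include a forbidden set of $v$.
\end{property}
\begin{proof}
At each junction a path contributes equally to $\mathit{in}_J$ and $\mathit{out}_J$, and a final segment contributes at least as much to $\mathit{out}_J$ as to $\mathit{in}_J$. So junctions cost nothing. A port with assignment $Y$ costs $|Y\setminus\Out(v)|-(|Y|-\rho_v(Y))$. The first terms add up to $p$, since each of the sets meets exactly one port of the vertex that its edge enters. The term $|Y|-\rho_v(Y)$ is positive if $Y$ contains a forbidden set, and zero otherwise.
\end{proof}

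\section{From Orientations to Narrow Proofs}\label{sec-upper}

\subsection{Split}

The basic operation carries unit clauses along a wire against its direction. Suppose that $(\ol x,1)$ is available for every $x$ in the last layer. At a junction between this layer and the previous one we have
\begin{equation}\label{eq-junction}
\mathit{out}_J+\max(\mathit{in}_J-\mathit{out}_J,0)=\mathit{in}_J+\max(\mathit{out}_J-\mathit{in}_J,0).
\end{equation}
By Property~\ref{prop-local}, the clauses for the left side can be replaced by those for the right side in width $3$. Doing so at all these junctions reverses them and produces the unit clauses of the previous layer. We continue to the other end of the wire, and call the whole derivation a \textit{sweep}. Its length is linear in the size of the wire.

\begin{lemma}\label{lem-ress}
If a winning orientation is reachable from $O$, then $\F_O$ has a \ResS{} $1$-refutation of width $3$. It uses resolution only in symmetric form and never splits $\Box$.
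\end{lemma}
\begin{proof}
Consider a move from $O$ to $O'$ that reverses an edge $e$ going from $u$ to $v$. At each port of $v$, the function for $O$ is the function for $O'$ plus the variable $x$ of $e$. Both functions are non-negative, so Property~\ref{prop-local} replaces the first by the second together with $(\ol x,1)$. We sweep the wire. The resulting unit clauses are absorbed by the ports of $u$, again by Property~\ref{prop-local}. This transforms $\F_O$ into $\F_{O'}$.

In a winning orientation no edge leaves $v_0$, so the port functions of $v_0$ are $\min(|Y|,1)$. We extract the unit clauses of $e_0$ in the same way and sweep the exit wire. At its leftmost junction $\mathit{in}_J$ is the constant $1$, so (\ref{eq-junction}) produces $(\Box,1)$.
\end{proof}

\subsection{Resolution}

To avoid the split rule we add clauses that are used and then restored. Let $h$ be a new variable. The formula $\F_O^+$ consists of $\F_O$ and the clauses $(\ol l\lor x\lor h,1)$, where the literal $l$ and the variable $x$ come from two distinct variables of one junction or port. There are $O(n)$ new clauses, and making $h$ true turns $\F_O^+$ back into $\F_O$.

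\begin{lemma}\label{lem-res}
If a winning orientation is reachable from $O$, then $\F_O^+$ has a \Res{} $1$-refutation of width $4$.
\end{lemma}
\begin{proof}
We simulate each split in Lemma~\ref{lem-ress}, one unit of weight at a time. To split $l\lor A$ on $x$, resolve it with $D=\ol l\lor x\lor h$. This gives
\[
A\lor x\lor h,\qquad l\lor A\lor\ol x,\qquad l\lor A\lor x\lor\ol h,\qquad D\lor\ol A .
\]
Resolving the first and third clauses on $h$ gives $l\lor A\lor x$ and $D\lor A$. Then $|A|$ symmetric resolutions turn $D\lor A$ and $D\lor\ol A$ into $D$. The net effect is the split, and the width exceeds that of the split by one.
\end{proof}

\subsection{Virtual}

With the virtual rule, intermediate orientations need not be legal.

\begin{lemma}\label{lem-ressv}
If a winning orientation exists, then $\opt(\F_O)=1$ and $\F_O$ has a \ResSV{} refutation of width $3$ and length $O(n)$.
\end{lemma}
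\begin{proof}
Let $O'$ be winning. For each edge on which $O$ and $O'$ differ, introduce $(\ol x,1)$ and $(\ol x,-1)$ for all $x$ in its last layer, and sweep the wire with the positive copies. Let $\Out$ and $\Out'$ refer to $O$ and $O'$. The positive clauses at a port of $v$, including the unit clauses delivered by the sweeps, now have cost
\[
\rho_v(Y)-|Y\cap\Out(v)\cap\Out'(v)|.
\]
This is the port function for $O'$ plus the variables of the edges in $\Out'(v)\setminus\Out(v)$. We rewrite it in that form by Property~\ref{prop-local}, and the unit clauses cancel the negative ones. We have reached $\F_{O'}$, and a sweep of the exit wire gives $(\Box,1)$ as in Lemma~\ref{lem-ress}. Each junction and port takes a constant number of steps. Finally, a path of the exit wire has cost $1$ by Property~\ref{prop-cost}.
\end{proof}

\section{From Narrow Proofs to Orientations}\label{sec-lower}

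A proof of width $W$ need not look like a sequence of sweeps. Its clauses may mix variables from many wires, and it may treat a wire differently under different values of other variables. We show that an orientation can nevertheless be read from every formula in the proof. Adding a random path to an assignment usually raises the cost by one, so some clause has to pay for the path. We orient the edge according to where that clause lies.

\subsection{Tokens}

Throughout this subsection, $\G\equiv\F_O$ is a soft formula of width at most $W$. Since weights are positive integers, \textit{an assignment of cost $p$ falsifies at most $p$ distinct clauses of $\G$}.

A clause \textit{meets} a set if one of its variables is in the set, and \textit{misses} it otherwise. Let $C^-$ be the set of variables that are negated in $C$. We will use the following observation without further mention. If $X$ falsifies $C$, $C^-\subseteq X'$, and $C$ misses $X'\setminus X$, then $X'$ falsifies $C$.

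A \textit{cut} is one of the $K$ boundaries between consecutive blocks of a string. A variable \textit{crosses} a cut if its window has positions on both sides. Otherwise it lies on the left or on the right side. Windows have at most $d+1$ positions, so no variable crosses two cuts. For uniformly random strings and cuts, (\ref{eq-par}) shows that each of the following events has probability at most $\eps$:
\begin{itemize}
\item[(E1)] a fixed clause of $\G$ meets a random path of the wire of a given $e\in E$ (and likewise for the part of a random exit path on the right of a fixed cut);
\item[(E2)] a fixed clause of $\G$ has a variable of a given wire that crosses a random cut;
\item[(E3)] two independent strings agree on some window with at least $d$ positions.
\end{itemize}
Indeed, each variable belongs to the random set in (E1) with probability at most $1/N$. In (E2) at most $W$ cuts are crossed. In (E3) it suffices to consider the at most $L$ windows with exactly $d$ positions.

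\begin{definition}
Let $z,s$ be strings, $c$ a cut, and $v$ an end of $e\in E$. A clause $C$ of $\G$ is a \emph{token of $e$ away from $v$} for $(z,s,c)$ if
\begin{enumerate}
\item $P_0(z)\cup P_e(s)$ falsifies $C$, and $C^-\cap P_e(s)\neq\emptyset$;
\item no variable of $C$ in the wire of $e$ crosses $c$; and
\item no variable of $C^-$ in the wire of $e$ lies on the same side of $c$ as $v$.
\end{enumerate}
We write $q_z(\G,e,v)$ for the probability, over independent uniform $s$ and $c$, that such a token exists.
\end{definition}

In the proofs below, whenever we pick a clause with a given property, we take the first one in a fixed order. An event that refers to an undefined clause is taken not to occur. The first lemma says that every edge can be given a direction.

\begin{lemma}\label{lem-edge}
For every $z$ and every $e\in E$, some end $v$ of $e$ has $q_z(\G,e,v)\geq1/3$.
\end{lemma}
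\begin{proof}
Write $S=P_0(z)$ and $P=P_e$. The assignment $S$ has cost $1$, so it falsifies exactly one clause $D$. If $P(s)$ shares no port with $S$, then $S\cup P(s)$ has cost $2$. A clause falsified by $S\cup P(s)$ that has no negated variable in $P(s)$ is also falsified by $S$. Hence there is a clause $C_s$ falsified by $S\cup P(s)$ with $C_s^-\cap P(s)\neq\emptyset$. This defines $C_s$ for all but at most a fraction $1/N$ of the strings.

Choose strings $s,t$ and a cut $c$ independently and uniformly. Let $s'$ agree with $s$ on the left of $c$ and with $t$ on the right. Let $s''$ agree with $t$ on the left and with $s$ on the right. Then $s'$ and $s''$ are independent and uniform. Consider the following bad events, with bounds on their probabilities.
\begin{center}
\begin{tabular}{ll}
One of $C_s$, $C_{s'}$, $C_{s''}$ is undefined. & $\eps$\\
$P(s')$ and $P(s'')$ intersect. & $\eps$\\
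$D$ meets $P(s')$ or $P(s'')$. & $2\eps$\\
$C_{s'}$ meets $P(s'')$, or $C_{s''}$ meets $P(s')$. & $2\eps$\\
$C_s$ meets $P(t)$, or has a variable of this wire that crosses $c$. & $2\eps$
\end{tabular}
\end{center}
Suppose that none occurs, and let $X=S\cup P(s')\cup P(s'')$. The clauses $D$, $C_{s'}$ and $C_{s''}$ are distinct, and $X$ falsifies them. Apart from the variables that cross $c$, the sets $P(s')\cup P(s'')$ and $P(s)\cup P(t)$ are equal. So $X$ falsifies $C_s$ as well.

By Property~\ref{prop-cost} the cost of $X$ is at most $3$. Since $C_s\neq D$, the clause $C_s$ must be $C_{s'}$ or $C_{s''}$. In the first case $C_s^-\subseteq S\cup P(s')$. The part of $P(s')$ on the right of $c$ is contained in $P(t)$, which $C_s$ misses. Thus $C_s$ is a token away from the right end for $(z,s,c)$. In the second case it is a token away from the left end. The values of $q_z$ at the two ends therefore add up to at least $1-8\eps>2/3$.
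\end{proof}

The second lemma says that these directions are legal, with some slack.

\begin{lemma}\label{lem-vertex}
For every $z$, every vertex $v$ and every forbidden set $Y\subseteq E$ of $v$, some $e\in Y$ has $q_z(\G,e,v)<1/4$.
\end{lemma}
\begin{proof}
Suppose not, and let $S$ and $D$ be as in the previous proof. Choose independent uniform pairs $(s_e,c_e)$ for $e\in Y$. With probability at least $4^{-3}$, every $e\in Y$ has a token $C_e$ away from $v$ for $(z,s_e,c_e)$.

We now redirect the paths to a common port. Independently of the above, choose uniform strings $t_e$ subject to all of them having the same block at the end next to $v$. Let $r_e$ agree with $t_e$ on the side of $c_e$ where $v$ is, and with $s_e$ on the other side. Each $t_e$ is uniform and independent of $C_e$. Each $r_e$ is uniform and independent of $C_f$ for $f\neq e$. The bad events are that $D$ meets some $P_e(r_e)$, that some $C_f$ meets $P_e(r_e)$ with $e\neq f$, and that some $C_e$ meets $P_e(t_e)$. Their total probability is at most $(3+6+3)\eps<4^{-3}$.

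Fix an outcome in which all the tokens exist and no bad event occurs, and let $X=S\cup\bigcup_{e\in Y}P_e(r_e)$. By the definition of a token, $C_e^-\subseteq S\cup P_e(r_e)$. Every variable of $P_e(r_e)\setminus P_e(s_e)$ crosses $c_e$ or belongs to $P_e(t_e)$, so it does not occur in $C_e$. Hence $X$ falsifies $D$ and every $C_e$. These are $|Y|+1$ distinct clauses, because only $C_e$ meets $P_e(r_e)$. But $X$ consists of $|Y|+1$ paths, and the paths for $Y$ meet in one port of $v$. By Property~\ref{prop-cost} its cost is at most $|Y|$, a contradiction.
\end{proof}

The third lemma says that the empty clause forces $e_1$ to enter $v_0$.

\begin{lemma}\label{lem-exit}
If $\G$ contains $\Box$, then $q_z(\G,e_1,v_0)<1/3$ for some $z$.
\end{lemma}
\begin{proof}
A path of the exit wire has cost $1$. So $\Box$ has weight $1$, and such a path falsifies no other clause. Suppose that the lemma fails. Choose strings $z,y,s$ and cuts $b,c$ independently and uniformly. With probability at least $1/3$ there is a token $C$ of $e_1$ away from $v_0$ for $(z,s,c)$. Choose also a uniform string $t$ subject to its block next to $v_0$, in the wire of $e_1$, being the last block of $y$. Then $t$ is uniform and independent of $C$.

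Let $z'$ agree with $z$ on the left of $b$ and with $y$ on the right. Let $Q$ and $Q'$ be the parts of $P_0(z)$ and $P_0(y)$ on the right of $b$. Except with probability $2\eps$, the sets $Q$ and $Q'$ are disjoint and $P_1(s)$ shares no port with $P_0(z')$. In that case $P_0(z')\cup Q$ and $P_0(z')\cup P_1(s)$ both have cost $2$. Let $A$ and $B$ be non-empty clauses falsified by the first and the second assignment, respectively. The clause $B$ meets $P_1(s)$, since $P_0(z')$ alone does not falsify it.

The clause $A$ does not depend on $s$. The clause $B$ is determined by $(z',s)$, and given $(z',s,b)$ the part of $z$ on the right of $b$ is uniform. Therefore each of the following five events has probability at most $\eps$: $A$ meets $P_1(s)$; $B$ meets $Q$; $C$ meets $Q'$; $C$ meets $P_1(t)$; and $C$ has a variable of the exit wire that crosses $b$. Since $7\eps<1/3$, we can fix an outcome in which $C$ exists and none of the exceptions occurs.

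The assignment $P_0(z')\cup Q\cup P_1(s)$ falsifies $\Box$, $A$ and $B$. It differs from $P_0(z)\cup P_1(s)$ only on $Q'$ and on variables of the exit wire that cross $b$, so it also falsifies $C$. Its cost is at most $3$. The clauses $B$ and $C$ meet $P_1(s)$, while the distinct clauses $\Box$ and $A$ miss it. It follows that $C=B$, and so $C$ misses $Q$. Hence all the variables of $C^-$ in the exit wire lie on the left of $b$.

Let $r$ agree with $t$ on the side of $c$ where $v_0$ is, and with $s$ on the other side. Let $X=P_0(z')\cup P_1(r)$. Then $C^-\subseteq X$. Each variable of $X$ outside $P_0(z)\cup P_1(s)$ belongs to $Q'$ or $P_1(t)$, or crosses the cut chosen for its wire, so it does not occur in $C$. Thus $X$ falsifies both $C$ and $\Box$. But its two paths meet in a port of $v_0$, where $\{e_0,e_1\}$ is forbidden. So its cost is at most $1$, a contradiction.
\end{proof}

\subsection{Following a Derivation}

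\begin{theorem}\label{th-extract}
Let $\F_O$ be built with parameter $W$.
\begin{enumerate}
\item If $\F_O$ is equivalent to a soft formula of width at most $W$ that contains $\Box$, then a winning orientation exists.
\item If a $W$-sequence of length $T$ starts at $\F_O$ and ends in a formula that contains $\Box$, then a winning orientation is reachable from $O$ in at most $T|E|$ moves.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem-exit} to the formula that contains $\Box$, and keep the resulting $z$ fixed. Say that an orientation \textit{fits} $\G$ if $q_z(\G,e,v)\geq1/3$ whenever $e$ leaves $v$. Every soft $\G\equiv\F_O$ of width at most $W$ has a fitting orientation by Lemma~\ref{lem-edge}, and fitting orientations are legal by Lemma~\ref{lem-vertex}. For the formula that contains $\Box$ they are winning, by the choice of $z$. This proves (1).

For (2), we first check that $O$ fits $\F_O$. Let $e$ go from $u$ to $v$, and suppose that $P_e(s)$ shares no port with $P_0(z)$. Then $P_0(z)\cup P_e(s)$ gives some port of $v$ the assignment $\{e\}$, which has cost $1$. The corresponding clause has just one variable in the wire of $e$, which is negated and lies in the layer next to $v$. It is a token away from $u$ for every cut. So $q_z(\F_O,e,u)\geq1-1/N$.

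Let $\F_0,\ldots,\F_T$ be the sequence, and choose $O_j$ fitting $\F_j$, with $O_0=O$. A fixed clause can be a token of $e$ only if it has a negated variable in the wire of $e$ and all such variables belong to $P_e(s)$. This holds for at most a fraction $1/N$ of the strings $s$. At most $W$ clauses disappear in a step, so
\[
q_z(\F_{j+1},e,v)\geq q_z(\F_j,e,v)-W/N .
\]
Hence $q_z(\F_{j+1},e,v)\geq1/3-\eps>1/4$ whenever $e$ leaves $v$ in $O_j$ or in $O_{j+1}$. By Lemma~\ref{lem-vertex} applied to $\F_{j+1}$, every orientation that agrees on each edge with $O_j$ or with $O_{j+1}$ is legal. We can therefore go from $O_j$ to $O_{j+1}$ in at most $|E|$ moves, and $O_T$ is winning.
\end{proof}

The theorem does not depend on the particular rules of \ResS. It covers any cost-preserving rules with at most $W$ antecedents, as long as weights remain positive integers.

\section{The Complexity of Narrow Proofs}\label{sec-main}

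\subsection{Resolution and Split}

\begin{theorem}\label{th-pspace}
$\Narrow(\ResS,w)$ is PSPACE-complete for every $w\geq3$, and $\Narrow(\Res,w)$ is PSPACE-complete for every $w\geq4$. Moreover, for every $\delta>0$ it is PSPACE-hard to distinguish the following cases for a soft formula with $n$ variables:
\begin{enumerate}
\item it has a \ResS{} refutation of width $3$ and a \Res{} refutation of width $4$;
\item it has no \ResS{} refutation of width at most $n^{1/2-\delta}$.
\end{enumerate}
This holds for formulas of width $3$, with weights in $\{1,2\}$ and optimum $1$, that have \ResSV{} refutations of width $3$ and length $O(n)$.
\end{theorem}
\begin{proof}
For membership, store the current formula with equal clauses merged. It has $O(n^w)$ clauses. Each of them is falsified by some assignment, so its weight is at most the total weight of the input. We can thus guess a derivation step by step in polynomial space, and Savitch's theorem applies.

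For hardness, take an instance from Lemma~\ref{lem-puzzles}(2) and output $\F_O^+$. Since $n=O(|E|\,W^2\log^2W)$, a sufficiently large $W$, polynomial in $|E|$, satisfies $W\geq n^{1/2-\delta}$ and $W\geq w$. A winning orientation exists, so Lemma~\ref{lem-ressv} gives the optimum and the \ResSV{} refutation. If a winning orientation is reachable, Lemmas~\ref{lem-ress} and~\ref{lem-res} give case (1). Conversely, take a \ResS{} refutation of width at most $W$ and make $h$ true. We obtain a $W$-sequence from $\F_O$, and Theorem~\ref{th-extract} shows that a winning orientation is reachable.
\end{proof}

Next we turn to length. Note that the formulas in a narrow derivation remain small. The average cost $\sum_{(C,k)}k\,2^{-|C|}$ is invariant, so in width $w$ the total weight never exceeds $2^w$ times that of the input.

\begin{theorem}\label{th-length}
There are infinite families of soft formulas with $n$ variables, $O(n)$ clauses, weights in $\{1,2\}$ and optimum $1$, with the following properties.
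\begin{enumerate}
\item For each fixed $w\geq3$, one family has \ResS{} refutations of width $3$ and \Res{} refutations of width $4$, but all its \ResS{} refutations of width at most $w$ have length $2^{\Omega(n)}$.
\item One family has \ResS{} refutations of width $6$ and \Res{} refutations of width $7$, but all its \ResS{} refutations, of any width, have length $2^{\Omega((n/\log^2n)^{1/3})}$.
\end{enumerate}
All these formulas have \ResSV{} refutations of constant width and length $O(n)$.
\end{theorem}
\begin{proof}
Take the instance of Lemma~\ref{lem-puzzles}(3). For (1), use $\F_O^+$ with $W=w$, so that $n=O(r)$. Section~\ref{sec-upper} gives the refutations. After making $h$ true, Theorem~\ref{th-extract} gives $T\geq2^{r-1}/|E|$.

For (2), let $W=r\geq6$, so that $n=O(r^3\log^2r)$. We use the standard substitution by parities (see \cite{B09}). In every junction function and port function, replace each variable $x$ by $x'\oplus x''$. Let $\F^\oplus$ be the union of the formulas $[g]$ for the resulting functions, together with the clauses $(\ol l\lor x\lor h,1)$ for the new scopes. The derivations of Section~\ref{sec-upper} carry over, with $[x'\oplus x'']$ in place of $(\ol x,1)$. Scopes now have at most six variables, which gives widths $6$ and $7$.

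Consider a \ResS{} refutation of $\F^\oplus$ of length $T$. It creates at most $nT$ clauses. Make $h$ true and, independently for each pair $x',x''$, give a random value to a randomly chosen member. Up to renaming and negating variables, this turns $\F^\oplus$ into $\F_O$. A clause that mentions more than $W$ pairs remains unsatisfied with probability at most $(3/4)^W$. Any other clause is left with at most $W$ literals. So either $nT\geq(4/3)^W$, or some restriction turns the refutation into a $W$-sequence. In the second case $T\geq2^{r-1}/|E|$ by Theorem~\ref{th-extract}. In both cases $T=2^{\Omega(r)}$.
\end{proof}

\subsection{Virtual}

With the virtual rule only the last formula matters. This is the known correspondence with static proofs \cite{AL19,BL20,FMSV23}. We give the short argument in our setting, where the weights are integers and cannot be scaled.

\begin{theorem}\label{th-np}
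Fix $w\geq3$. If a soft formula $\F$ with $n$ variables has a \ResSV{} $k$-refutation of width at most $w$, then it has one of width at most $w$ and length $O(|\F|+n^w)$. The problem $\Narrow(\ResSV,w)$ is NP-complete.
\end{theorem}
\begin{proof}
The last formula of such a refutation is a soft $\G\equiv\F$ of width at most $w$ in which $\Box$ has weight at least $k$. Conversely, we show that any such $\G$ can be derived quickly. Keep equal clauses merged. Using virtual followed by split or symmetric resolution, a constant number of steps adds any integer $m$ to the weights of $A\lor x$ and $A\lor\ol x$ and subtracts $m$ from the weight of $A$.

Go through the clauses of width at most $w$ that have a negative literal, by decreasing number of negative literals. Write each as $A\lor\ol x$ and use this operation to give it the weight that it has in $\G$. Clauses already treated are not affected. At the end, the current formula is equivalent to $\G$ and can differ from it only on clauses without negative literals. The cost functions $\prod_{x\in C}(1-x)$ of those clauses are linearly independent, so the two formulas are equal.

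For membership in NP, guess $\G$, whose weights are at most the total weight of $\F$. Check the equivalence by expanding both cost functions as multilinear polynomials. For hardness, take $W=w$. By Lemma~\ref{lem-ressv} and Theorem~\ref{th-extract}(1), $\F_O$ has a \ResSV{} $1$-refutation of width at most $w$ iff a winning orientation exists. This is NP-hard by Lemma~\ref{lem-puzzles}(1).
\end{proof}

\subsection{Soft Arc Consistency}

A \textit{cost function network} is a sum of a constant $c_\emptyset$, one unary function for each variable, and further functions given by tables. We take all costs to be finite non-negative integers, so $c_\emptyset$ is a lower bound on the optimum. Soft arc consistency has three operations \cite{CS04,CGSSZW10}. \textit{Projection} subtracts an amount from all the entries of a table in which a variable has a given value, and adds it to the unary cost of that value. \textit{Extension} is its inverse. \textit{Unary projection} subtracts an amount from all the unary costs of a variable and adds it to $c_\emptyset$. Here amounts are integers and no cost may become negative.

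\begin{corollary}\label{cor-sac}
For networks with Boolean variables and functions of arity at most three, it is PSPACE-complete to decide whether some sequence of these operations increases $c_\emptyset$.
\end{corollary}
\begin{proof}
No entry ever exceeds the sum of the initial entries, which gives membership. For hardness, take an instance from Lemma~\ref{lem-puzzles}(2), let $W=4$, and form the network of its junction and port functions. A port with one variable serves as the unary function of that variable. If we read each table $g$ as $[g]$, a sequence of operations is a $4$-sequence from $\F_O$, since an operation lowers at most four entries. By Theorem~\ref{th-extract}, it can raise $c_\emptyset$ only if a winning orientation is reachable.

Conversely, the proof of Lemma~\ref{lem-ress} can be carried out with these operations. Extracting $(\ol x,1)$ from a port is a projection onto $x=1$, and absorbing it is an extension; nothing is needed at a port with one variable. The rewriting (\ref{eq-junction}) consists of extensions followed by projections. At the leftmost junction of the exit wire, the extensions produce the table $\max(1,\mathit{out}_J)$. Two projections and a unary projection move one unit from it to $c_\emptyset$.
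\end{proof}

\section{Related Work}\label{sec-related}

\subsection{Narrow Resolution Proofs}

Atserias, Lauria and Nordstr\"om \cite{ALN16} showed that resolution may need length $n^{\Omega(w)}$ on formulas refutable in width $w$, which matches the counting bound. Berkholz \cite{B12} proved that the existence of a resolution refutation of width $w$ is EXPTIME-complete, and PSPACE-complete for regular resolution, when $w$ is part of the input. In Theorems~\ref{th-pspace} and~\ref{th-length} the narrow refutations have width bounded by an absolute constant. Narrow tree-like refutations can also be exponentially long, but their existence is still decided by saturation. Read-once resolution consumes its antecedents too. Its refutations have linear length, and their existence is NP-complete \cite{IM95}.

\subsection{Lower Bounds for MaxSAT Resolution}

The lower bounds in \cite{BLM07,LR20} are inherited from resolution. Filmus, Mahajan, Sood and Vinyals \cite{FMSV23} introduced a second method, which bounds the size of the last formula through their static system SubCubeSums. Neither method can give Theorem~\ref{th-length}. Our formulas have resolution refutations of constant width, and hence of polynomial length, and they have last formulas of linear size.

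G\"o\"os et al.\ \cite{GHJ24} study reversible resolution, which has split and symmetric resolution but lets the prover choose the multiplicities of the input clauses. There a narrow refutation exists exactly when a narrow resolution refutation does, up to an additive constant in the width. They prove that resolution can be exponentially more efficient, and that reversible resolution is the intersection of resolution and unary Sherali--Adams. Alekseev and Gaevoy \cite{AG26} prove this intersection theorem for size alone. By these results, the formulas of Theorem~\ref{th-length} become easy if every clause is copied polynomially many times. So it matters that a MaxSAT proof has to work with the weights it is given. The idea of planting random paths in a layered graph appears in the lower bounds of \cite{GHJ24}, where it is combined with polynomial approximation. We use it to locate individual clauses and follow them through a derivation.

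\subsection{Soft Arc Consistency and OSAC}

Cooper and Schiex \cite{CS04} proved that finding an arc consistency closure with the best lower bound is NP-hard for integer costs. OSAC \cite{CGSSZW10} obtains a linear program by relaxing two requirements. It allows rational amounts, and it applies the operations simultaneously, so that only the final costs have to be non-negative. Larrosa and Rollon \cite{LR20} relate the second relaxation to the virtual rule. Theorems~\ref{th-pspace} and~\ref{th-np} isolate its effect on proofs of bounded width: by itself it takes the problem from PSPACE-complete to NP-complete. If rational weights are also allowed, the search for $\G$ in Theorem~\ref{th-np} becomes a linear program.

\section{Conclusions and Future Work}\label{sec-concl}

With finite integer weights, bounded width does not make \Res{} or \ResS{} tractable. The requirement that weights stay non-negative constrains the order of the inferences enough to encode any polynomial-space computation, and this remains so for widths up to $n^{1/2-\delta}$. The virtual rule removes the constraint. It was introduced to make proofs shorter, and at bounded width it also makes their existence easier to decide, unless $\mathrm{NP}=\mathrm{PSPACE}$.

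Our results leave open the complexity of width $2$ in all three systems, and of width $3$ in \Res. We also do not know whether the gap in Theorem~\ref{th-pspace} can be raised to $n^{1-\delta}$, or whether the bound for unrestricted width in Theorem~\ref{th-length} can be raised to $2^{\Omega(n)}$.

\end{document}
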